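# Sharp Support-Recovery Thresholds for Sparse Total Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse total least-squares (S-TLS) was devised for sparse regression with errors in both the data and the regression matrix, and it has been seen to select variables better than the Lasso. The present paper determines when it does so. For the Gaussian errors-in-variables model with $k$ nonzero coefficients out of $n$, the number of measurements at which $\ell_1$-constrained S-TLS starts to recover the signed support is found with its exact constant, for every amplitude profile of bounded dynamic range. The outcome runs against the purpose of the method: S-TLS always wins when the perturbations are weak, and always loses when they are strong.

For coefficients of equal magnitude and $k=n^{o(1)}$, constrained S-TLS needs as few as $(32/27)k\log n$ measurements, against $2k\log n$ for the Lasso. It is superior if and only if the signal-to-noise ratio (SNR) exceeds the golden ratio. The penalized form has a strictly larger threshold, and is superior if and only if the SNR exceeds $81/7$. Between its threshold and that of the Lasso, the standard alternating descent solver is provably trapped far from the global optimum. For polynomially growing $k$ and high SNR, a rescaled initialization lets the same solver outperform the Lasso.

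## I. INTRODUCTION

Recovering the support of a sparse vector from few linear measurements is a basic task in compressive sampling. For the Lasso with a Gaussian matrix, its cost is known exactly: about $2k\log n$ measurements are necessary and sufficient when the noise is weak [2], [3]. Exhaustive search needs far fewer, but there is evidence that for very sparse vectors efficient algorithms cannot do appreciably better than the Lasso [4], [5].

When the regression matrix is itself perturbed, Zhu, Leus, and Giannakis [1] proposed to combine the $\ell_1$-norm with the total least-squares (TLS) criterion. They gave a penalized and a constrained form of the resulting S-TLS problem, a global solver, and an inexpensive alternating descent solver. In their simulations, S-TLS identified the support more reliably than the Lasso, and alternating descent came close to the global optimum. It is natural to credit the gain to the fact that S-TLS models the perturbations, and hence to expect it to grow with their strength.

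The theory of sparse errors-in-variables (EIV) models has since developed around other estimators. These include the matrix uncertainty selector [6], the corrected Lasso and its convex variant [7], [8], [9], and orthogonal matching pursuit [10]. Their guarantees are sufficient conditions, and are not sharp enough to rank methods that all need order $k\log n$ measurements. The same holds for support recovery with nonconvex penalties [11]. Exact asymptotics for certain nonconvex estimators are available when the sample size and dimension are proportional and a stability condition holds [12], [13], but these do not address exact support recovery. No sharp threshold appears to be known for S-TLS.

The present paper derives such thresholds, and finds the expectation above to be reversed. The advantage of S-TLS comes from partly undoing the shrinkage of the $\ell_1$-norm. Compensating for perturbations amplifies noise, and eventually cancels that advantage. A feature absent from the Lasso is that the optimality conditions alone give the wrong constant. A stationary point with the correct support may lose to a distant vector, made of one large entry and many tiny ones.

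The contributions and organization are as follows. Section II states the model, and Section III collects the required Gaussian estimates. Section IV finds the threshold of constrained S-TLS and compares it with that of the Lasso. Section V treats the penalized form and the alternating descent solver. Section VI lists numerical values, and Section VII concludes.

*Notation:* Bold letters denote vectors and matrices; $\mathbf a_j$ is the $j$-th column of $\mathbf A$; a subscript $S$ restricts entries or columns to the set $S$; $\|\cdot\|$ is the Euclidean, spectral, or $L^2[0,1]$ norm; $\int$ is over $[0,1]$; and $[t]_+:=\max(t,0)$. Positive constants $c,C,\eta$ do not depend on the dimensions, and "w.h.p." means with probability tending to one.

## II. PRELIMINARIES AND PROBLEM STATEMENT

The $m\times1$ vector $\mathbf y$ and the $m\times n$ matrix $\mathbf A$ are observed, and obey the EIV model
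$$\mathbf y=\mathbf A_o\mathbf x_o-\mathbf e_y,\qquad \mathbf A=\mathbf A_o-\mathbf E_A .$$
S-TLS minimizes $J(\mathbf x,\mathbf E):=\|\mathbf y-(\mathbf A+\mathbf E)\mathbf x\|^2+\|\mathbf E\|_F^2+\lambda\|\mathbf x\|_1$. Eliminating $\mathbf E$ as in [1, Lemma 1] gives the *penalized* form
$$\min_{\mathbf x}\ F(\mathbf x):=f(\mathbf x)+\lambda\|\mathbf x\|_1,\qquad f(\mathbf x):=\frac{\|\mathbf y-\mathbf A\mathbf x\|^2}{1+\|\mathbf x\|^2}.\tag{1}$$
The global solver of [1] works with the *constrained* form
$$\min_{\mathbf x}\ f(\mathbf x)\quad\text{s. to}\quad\|\mathbf x\|_1\le\mu .\tag{2}$$
The benchmark is the Lasso, which minimizes $\|\mathbf y-\mathbf A\mathbf x\|^2+\lambda\|\mathbf x\|_1$. The following assumptions hold throughout.

**(as0)** *The entries of $\mathbf A_o$ are $\mathcal N(0,\rho/m)$, those of $[\mathbf E_A\ \mathbf e_y]$ are $\mathcal N(0,\nu/m)$, and all are independent. Here $\rho\in(0,1)$ is fixed, $\nu:=1-\rho$, and $\mathrm{SNR}:=\rho/\nu$.*

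**(as1)** *$k\to\infty$, $\ \log k/\log n\to\beta\in[0,1)$, and $m/(2k\log n)\to\alpha\in(0,\infty)$.*

**(as2)** *The deterministic vector $\mathbf x_o$ has support $S=\{1,\dots,k\}$, and $\|\mathbf x_o\|\to\infty$. Let $X_k$ be the step function equal to $\sqrt k\,|x_{o,j}|/\|\mathbf x_o\|$ on the $j$-th of $k$ equal cells of $[0,1]$. The $X_k$ are uniformly bounded and converge in $L^2$ to a profile $X$, and $\min X_k\to x_*:=\operatorname{ess\,inf}X>0$.*

Thus $\|X\|=1$, and $\gamma:=\int X$ lies in $[x_*,1]$. The profile is called *flat* if $X\equiv1$, as when the nonzero entries are $\pm1$. A vector is *sign-correct* if it has the same support and signs as $\mathbf x_o$.

**Definition 1.** *An estimator has threshold $\alpha^\star$ if: (a) for $\alpha>\alpha^\star$, some deterministic choice of its tuning parameter makes every global minimizer sign-correct w.h.p.; and (b) for $\alpha<\alpha^\star$, w.h.p. no value of the tuning parameter yields a sign-correct global minimizer.*

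Part (b) covers cross-validation and every other data-driven tuning rule. Three questions will be answered: i) When is the threshold of S-TLS below that of the Lasso? ii) Do (1) and (2) have the same threshold? and iii) Does alternating descent realize the gain?

## III. GAUSSIAN ESTIMATES FOR THE EIV MODEL

After flipping signs of columns, take $\mathbf x_o\ge\mathbf 0$. Divide $\mathbf x_o$, $\mathbf x$, and $\mathbf y$ by $\|\mathbf x_o\|$. Then $\mathbf x_o$ is a unit vector and
$$f(\mathbf x)=\|\mathbf y-\mathbf A\mathbf x\|^2/(\iota+\|\mathbf x\|^2),$$
where $\iota\to0$ is the inverse squared norm of the original $\mathbf x_o$. With $b(\mathbf x):=\|\mathbf x\|_1/\sqrt k$, write the penalty in (1) as $\Lambda b(\mathbf x)$, and the constraint in (2) as $b(\mathbf x)\le B$. Vectors supported on $S$ are identified with elements of $\mathbb R^k$, and $\mathbf u:=\mathbf 1_{k\times1}/\sqrt k$.

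By Gaussian conditioning, $\mathbf A_o-\rho\mathbf A$ is independent of $\mathbf A$, with entries of variance $\rho\nu/m$. This gives the classical attenuation formula
$$\mathbf y=\rho\mathbf A\mathbf x_o+\sigma\mathbf a_0,\qquad\sigma^2=\nu(\rho+\iota),\tag{3}$$
where $[\mathbf A\ \mathbf a_0]$ has independent $\mathcal N(0,1/m)$ entries. Let $\bar{\mathbf A}:=[\mathbf A_S\ \mathbf a_0]$.

To each $\mathbf x$ associate the step function $\xi$ with values $\sqrt k\,x_j$, $j\in S$, and the scalars
$$Q:=\|\mathbf x\|^2,\qquad \ell:=\|\mathbf x_{S^c}\|_1/\sqrt k .$$
Then $b=\|\xi\|_1+\ell$ and $Q\ge\|\xi\|^2$. Any pair with $\xi\in L^2[0,1]$ and $Q\ge\|\xi\|^2$ is called *admissible*. Define
$$R(\xi,Q):=\big[Q+\rho(1-2\langle\xi,X\rangle)\big]^{1/2},\qquad\kappa:=\sqrt{(1-\beta)/\alpha}.$$
Since $R^2=\|\xi-\rho X\|^2+(Q-\|\xi\|^2)+\rho\nu$, it holds that $R\ge\sqrt{\rho\nu}$ and $|R-\sqrt Q|\le1$. By (3), the residual is $[\mathbf A\ \mathbf a_0]$ times the vector $(\rho\mathbf x_o-\mathbf x,\sigma)$, whose norm is $R+o(1+\sqrt Q)$.

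The first lemma says that one unit of $\ell$ buys a reduction of exactly $\kappa$ in the residual norm. Part (b) uses the width computation familiar from [15], and part (c) is a sharp-constant form of the $\ell_1$-quotient property [16], [17].

**Lemma 1:** *W.h.p., the following hold uniformly.*

*(a) $\|\bar{\mathbf A}^T\bar{\mathbf A}-\mathbf I\|\le\delta:=C\sqrt{k/m}$. Hence $\|\mathbf y-\mathbf A\mathbf x\|=R+o(1+\sqrt Q)$ for all $\mathbf x$ supported on $S$.*

*(b) For all $\mathbf v\in\mathbb R^{n+1}$,*
$$\|[\mathbf A\ \mathbf a_0]\mathbf v\|\ge(1-o(1))\|\mathbf v\|-(\kappa+o(1))\|\mathbf v_{S^c}\|_1/\sqrt k,$$
*where $S^c=\{k+1,\dots,n\}$. Hence, for all $\mathbf x$,*
$$\|\mathbf y-\mathbf A\mathbf x\|\ge R-\kappa\ell-o(1+\sqrt Q+\ell).\tag{4}$$

*(c) Every $\mathbf r\in\mathbb R^m$ satisfies $\sqrt k\|\mathbf A_{S^c}^T\mathbf r\|_\infty\ge(\kappa-o(1))\|\mathbf r\|$, and equals $\mathbf A\mathbf z$ for some $\mathbf z$ supported on $S^c$ with $b(\mathbf z)\le\|\mathbf r\|/(\kappa-o(1))$.*

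*Proof:* Part (a) is the standard bound on the singular values of a Gaussian matrix [18].

For (b), let $\mathbf H:=\sqrt m[\mathbf A\ \mathbf a_0]$. Gordon's comparison inequality [14] states that for continuous $\psi$,
$$\mathbb E\min_{\|\mathbf v\|=1}\{\|\mathbf H\mathbf v\|+\psi(\mathbf v)\}\ge\mathbb E\|\mathbf g\|-\mathbb E\max_{\|\mathbf v\|=1}\{\mathbf h^T\mathbf v-\psi(\mathbf v)\},$$
where $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^{n+1}$ are standard Gaussian. Take $\psi(\mathbf v)=T\|\mathbf v_{S^c}\|_1$ with $T^2=2\log(n/k)$. The maximum is at most the norm of $\mathbf h$ after soft thresholding its $S^c$ entries at $T$. As $\mathbb E[|h_j|-T]_+^2\le e^{-T^2/2}=k/n$, its mean is at most $\sqrt{2k+1}$. The minimum is 1-Lipschitz in $\mathbf H$, so by Gaussian concentration it exceeds $\sqrt m-C\sqrt k$ w.h.p. Homogeneity and $T\sqrt{k/m}\to\kappa$ give (b).

For (c), fix $\kappa'\in(0,\kappa)$. A given unit vector $\mathbf r$ has $\sqrt k\|\mathbf A_{S^c}^T\mathbf r\|_\infty\le\kappa'$ with probability at most $\exp(-n^{1-\alpha\kappa'^2-o(1)})$, and $1-\alpha\kappa'^2>\beta$. The unit sphere has a $1/n$-net of size $(3n)^m=\exp(n^{\beta+o(1)})$, and w.h.p. all columns have norm at most 2. A union bound proves the first claim. The polytope $\{\mathbf A_{S^c}\mathbf z:\|\mathbf z\|_1\le\sqrt k\}$ has support function $\sqrt k\|\mathbf A_{S^c}^T\mathbf r\|_\infty$. It therefore contains the ball of radius $\kappa-o(1)$, which is the second claim. ∎

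The bound (4) can be attained. Specifically, for each admissible $(\xi,Q)$ with $Q>0$, and each $B\ge\|\xi\|_1$, there are vectors $\mathbf x'$ with
$$b(\mathbf x')\le B+o(1),\qquad\sqrt{f(\mathbf x')}\le\frac{[R(\xi,Q)-\kappa(B-\|\xi\|_1)]_+}{\sqrt Q}+o(1).\tag{5}$$
To construct them, average $\xi$ over the $k$ cells, and add $(Q-\|\xi\|^2)^{1/2}$ to the first entry of the corresponding vector. This spike raises the squared norm to $Q+o(1)$, but changes $b$ and $\langle\xi,X\rangle$ only by $O(k^{-1/2})$. Then represent the residual as $\mathbf A\mathbf z$ by Lemma 1(c), and add $\min\{1,\kappa(B-\|\xi\|_1)/R\}\,\mathbf z$.

Consider next the first-order conditions. A *stationary point* of (1) or (2) satisfies
$$\mathbf A^T(\mathbf y-\mathbf A\mathbf x)+a\mathbf x=\tau\mathbf s/\sqrt k,\qquad a=f(\mathbf x),\quad\tau\ge0,\quad\mathbf s\in\partial\|\mathbf x\|_1,\tag{6}$$
with $\tau=\Lambda(\iota+Q)/2$ in the case of (1). Treating $a$ and $\tau$ as free parameters, let $\mathbf x(a,\tau)$ be the vector supported on $S$ that solves $\mathbf A_S^T(\mathbf y-\mathbf A\mathbf x)+a\mathbf x_S=\tau\mathbf u$. Define also
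$$\bar{\mathbf x}:=\frac{\rho\mathbf x_o-\tau\mathbf u}{1-a},\qquad\mathbf d(a,\tau):=(\rho\mathbf x_o-\bar{\mathbf x},\ \sigma)\in\mathbb R^{k+1}.$$

**Lemma 2:** *W.h.p., uniformly over $\mathbf d=(c_1\mathbf x_o+c_2\mathbf u,\ c_3)$ with bounded coefficients,*
$$\sqrt k\|\mathbf A_{S^c}^T\bar{\mathbf A}\mathbf d\|_\infty=\|\mathbf d\|/\sqrt\alpha+o(1).\tag{7}$$
*Moreover, uniformly over $0\le a\le1-\eta$ and bounded $\tau$, it holds that $\|\mathbf x(a,\tau)-\bar{\mathbf x}\|=o(1)$, and*
$$\sqrt k\,\|\mathbf A_{S^c}^T(\mathbf y-\mathbf A\mathbf x(a,\tau))\|_\infty=\|\mathbf d(a,\tau)\|/\sqrt\alpha+o(1),\tag{8a}$$
$$(1-a)\sqrt k\,\min_{j\in S}x_j(a,\tau)=\rho x_*-\tau-\|\mathbf d(a,\tau)\|\sqrt{\beta/\alpha}+o(1).\tag{8b}$$

*Proof:* Fix the coefficients, with $\mathbf d\ne\mathbf 0$, and let $\mathbf g:=\bar{\mathbf A}\mathbf d$. Given $\bar{\mathbf A}$, the entries of $\mathbf A_{S^c}^T\mathbf g$ are independent $\mathcal N(0,\|\mathbf g\|^2/m)$, which yields (7).

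Let $\mathbf N$ consist of the first $k$ rows of $\bar{\mathbf A}^T\bar{\mathbf A}-\mathbf I$. Given $\mathbf g$, the vector $\bar{\mathbf A}^T\mathbf g-\mathbf d$ is distributed as
$$\Big(\frac{\|\mathbf g\|^2}{\|\mathbf d\|^2}-1\Big)\mathbf d+\frac{\|\mathbf g\|}{\sqrt m}\Big(\mathbf h-\frac{\mathbf d^T\mathbf h}{\|\mathbf d\|^2}\mathbf d\Big),$$
with $\mathbf h$ standard Gaussian. On $S$, both multiples of $\mathbf d$ have entries $o(k^{-1/2})$. Therefore $\sqrt k\|\mathbf N\mathbf d\|_\infty=\|\mathbf d\|\sqrt{\beta/\alpha}+o(1)$. Likewise, the minimum of $\sqrt k(\mathbf N\mathbf d)_j$ over a prescribed set of at least $ck$ indices is $-\|\mathbf d\|\sqrt{\beta/\alpha}+o(1)$.

These quantities, and the one in (7), are Lipschitz in $(c_1,c_2,c_3)$. The Lipschitz constants are bounded w.h.p., by the same estimates at the three generators $(\mathbf x_o,0)$, $(\mathbf u,0)$, and $(\mathbf 0,1)$. A finite net makes all the estimates uniform.

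Now let $\mathbf d=\mathbf d(a,\tau)$ and $\mathbf G:=\mathbf A_S^T\mathbf A_S$. Since $\mathbf y-\mathbf A\bar{\mathbf x}=\bar{\mathbf A}\mathbf d$, the defining equation gives
$$\mathbf x(a,\tau)-\bar{\mathbf x}=(\mathbf G-a\mathbf I)^{-1}\mathbf N\mathbf d=\sum_{i\ge0}\frac{\mathbf v_i}{(1-a)^{i+1}},\qquad\mathbf v_i:=(\mathbf I-\mathbf G)^i\mathbf N\mathbf d,$$
where $\|\mathbf v_i\|\le C\delta^{i+1}$. By linearity, it suffices to bound the $\mathbf v_i$ when $\mathbf d$ is a generator.

Conditioning on $\bar{\mathbf A}$ and taking a union bound shows that w.h.p., for all $i\ge0$,
$$\sqrt k\|\mathbf A_{S^c}^T\mathbf A_S\mathbf v_i\|_\infty\le C(i+1)\delta^{i+1}.$$
Thus (8a) follows from (7).

The law of $\mathbf v_i$ is invariant under the rotations of $\mathbb R^k$ that fix $\mathbf d_S$. Its component along $\mathbf d_S$ has entries $O(\|\mathbf v_i\|/\sqrt k)$, and the remaining component has uniformly distributed direction. Since $\delta\sqrt{\log k}$ is bounded, a union bound gives w.h.p., for all $i\ge1$,
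$$\sqrt k\|\mathbf v_i\|_\infty\le C(i+1)\sqrt{\log k}\,\|\mathbf v_i\|\le C(i+1)\delta^{i}.$$
So only $\mathbf v_0=\mathbf N\mathbf d$ matters in (8b). For each $\varepsilon>0$, a positive fraction of the indices has $\sqrt k\,x_{o,j}\le x_*+\varepsilon$. The two estimates on $\mathbf N\mathbf d$ then prove (8b). ∎

A diagonal argument provides events of probability tending to one on which Lemmas 1 and 2 hold with deterministic error terms, for every fixed parameter range. All remaining proofs are deterministic, and concern an arbitrary sequence of realizations from these events.

## IV. THRESHOLD OF CONSTRAINED S-TLS

### A. General Amplitude Profiles

The possible limits of sign-correct minimizers form a one-parameter family. For $0<\theta\le x_*$ with $\theta<1$, let $w:=1-\theta^2$ and
$$\xi_\theta:=\frac{X-\theta}{w},\qquad B_\theta:=\int\xi_\theta=\frac{\gamma-\theta}{w},\qquad Q_\theta:=\|\xi_\theta\|^2=\frac{1-2\gamma\theta+\theta^2}{w^2},$$
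$$a_\theta:=1-\rho w=\nu+\rho\theta^2,\qquad R_\theta:=\sqrt{a_\theta Q_\theta}.$$
For an admissible pair, define
$$\Delta_\theta^2:=\|\xi-\xi_\theta\|^2+Q-\|\xi\|^2,\qquad D_\theta:=R(\xi,Q)-\sqrt{a_\theta Q}.$$
Note that $\Delta_\theta\ge|\sqrt Q-\sqrt{Q_\theta}|$. Expanding the square and using $1-wQ_\theta=2\theta B_\theta$ gives the key identity
$$D_\theta\big(R+\sqrt{a_\theta Q}\big)=R^2-a_\theta Q=\rho\Big[w\Delta_\theta^2+2\theta\Big(B_\theta-\int\xi\Big)\Big].\tag{9}$$
In particular, $R(\xi_\theta,Q_\theta)=R_\theta$, and $D_\theta\ge0$ whenever $\|\xi\|_1\le B_\theta$. The benefit of moving part of the budget off the support is measured by
$$\Gamma(\theta):=\sup\Big\{\frac{(B_\theta-\|\xi\|_1)^2}{D_\theta^2}:\ (\xi,Q)\text{ admissible},\ \|\xi\|_1<B_\theta\Big\}.$$
These definitions, and (9), also make sense at $\rho=1$.

**Lemma 3:** *$\Gamma(\theta)$ is finite. If $(\theta_i,\rho_i)\to(\theta,\rho)$ within the range above, with $0<\rho\le1$, then the corresponding values $\Gamma_i$ satisfy $\limsup\Gamma_i\le\max\{\Gamma(\theta),\,R_\theta^2/(\rho\theta)^2\}$.*

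*Proof:* With $e:=B_\theta-\|\xi\|_1>0$, identity (9) gives
$$\frac e{D_\theta}\le\frac{e\,(R+\sqrt{a_\theta Q})}{\rho\,(w\Delta_\theta^2+2\theta e)}.$$
This is bounded for bounded $Q$, and tends to zero uniformly as $Q\to\infty$. Hence $\Gamma$ is finite, and it suffices to consider near-maximizers for $\Gamma_i$ with bounded $Q$. Along a subsequence on which $\Delta_{\theta_i}\to0$, the bound has upper limit at most $R_\theta/(\rho\theta)$. Along one on which $\Delta_{\theta_i}\ge c$, the quantity $D_{\theta_i}$ stays away from zero. Replacing $(\theta_i,\rho_i)$ by $(\theta,\rho)$ then changes the ratio by $o(1)$. ∎

For $0<\theta<x_*$, let
$$M_\theta:=\max\Big\{\frac1{\theta^2},\ \frac{\beta}{(x_*-\theta)^2}\Big\}.$$
The two terms will account for false alarms and misses, respectively. The next lemma turns approximate recovery into exact recovery. It adapts the primal-dual witness argument of [2], in the nonconvex form of [11].

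**Lemma 4:** *Let $0<\theta<x_*$ and $\alpha>R_\theta^2M_\theta/\rho^2$. Any sequence of stationary points with $\Delta_\theta\to0$, $\ell\to0$, and $f\to a_\theta$ is eventually sign-correct.*

*Proof:* Let $\mathbf r:=\mathbf y-\mathbf A\mathbf x$. Multiplying (6) by $\mathbf x^T$ gives $\tau b=\mathbf y^T\mathbf r-a\iota$. By Lemma 1(a) and (7),
$$\mathbf y^T\mathbf r=\rho-\rho\langle\xi,X\rangle+O(\ell)+o(1)\to\rho\theta B_\theta .$$
Since $b\to B_\theta>0$, it follows that $\tau\to\rho\theta$, and hence $\|\mathbf d(a,\tau)\|\to R_\theta$. By (8) and the hypothesis on $\alpha$, the vector $\mathbf x^\circ:=\mathbf x(a,\tau)$ is positive on $S$ and satisfies $\sqrt k\|\mathbf A_{S^c}^T(\mathbf y-\mathbf A\mathbf x^\circ)\|_\infty\le\tau-\eta$.

Let $\mathbf h:=\mathbf x-\mathbf x^\circ$. From (6),
$$\|\mathbf A\mathbf h\|^2-a\|\mathbf h\|^2=\mathbf h^T\big[\mathbf A^T(\mathbf y-\mathbf A\mathbf x^\circ)+a\mathbf x^\circ-\tau\mathbf s/\sqrt k\big]\le-\eta\ell .$$
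Here each index in $S$ contributes $\tau h_j(1-s_j)/\sqrt k\le0$, because $s_j<1$ forces $x_j\le0<x_j^\circ$.

On the other hand, for fixed $a'\in(a_\theta,1)$, Lemma 1(b) gives $\|\mathbf A\mathbf h\|^2\ge a'\|\mathbf h\|^2-C\ell^2$. Thus $(a'-a)\|\mathbf h\|^2+\eta\ell-C\ell^2\le0$. As $\ell\to0$, eventually $\mathbf h=\mathbf 0$. ∎

The main result can now be stated. The Lasso formula is of the type obtained in [2], [3], and is included only as the benchmark.

**Proposition 1:** *(Sharp threshold). Constrained S-TLS and the Lasso have the respective thresholds*
$$\alpha_{\rm con}=\inf_{0<\theta<x_*}\max\Big\{\frac{a_\theta Q_\theta M_\theta}{\rho^2},\ (1-\beta)\Gamma(\theta)\Big\},\qquad\alpha_{\rm Lasso}=\inf_{0<\theta<x_*}\frac{a_\theta M_\theta}{\rho}.\tag{10}$$

*Proof:* Suppose first that $\alpha>\alpha_{\rm con}$. Choose $\theta$ for which the maximum in (10) is below $\alpha$, so that $\kappa^2\Gamma(\theta)<1$, and set $B=B_\theta$. The cell average of $\xi_\theta$ is feasible and has cost $a_\theta+o(1)$. By (4), every global minimizer therefore satisfies
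$$D_\theta\le\kappa\ell+o(1+\sqrt Q)\le\kappa\sqrt{\Gamma(\theta)}\,D_\theta+o(1+\sqrt Q),$$
where $\ell\le B_\theta-\|\xi\|_1$ was used. Hence $D_\theta=o(1+\sqrt Q)$, and (9) gives $w\Delta_\theta^2+2\theta\ell=o(1+Q)$. It follows that $Q$ is bounded, $\Delta_\theta\to0$, and $\ell\to0$. Then (4) gives $f\to a_\theta$, and Lemma 4 applies.

Conversely, suppose that along a subsequence there are sign-correct global minimizers $\mathbf x$, for arbitrary budgets. It must be shown that $\alpha\ge\alpha_{\rm con}$. Each $\mathbf x$ is also optimal for the budget $b=b(\mathbf x)$. Let $\mathbf r$ be its residual, and pass to further subsequences as needed.

The case $b\to0$ is impossible. Indeed, small perturbations $\pm\mathbf h$ supported on $S$ with $\mathbf u^T\mathbf h=0$ are feasible, so optimality gives $\|\mathbf A\mathbf h\|^2\ge a\|\mathbf h\|^2$, and thus $a\le1+\delta$. If $b\to0$, then $\langle\xi,X\rangle\to0$, and
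$$a(\iota+Q)=\|\mathbf r\|^2=Q+\rho+o(1+Q).$$
This forces $Q\to\infty$. The rows of (6) in $S$ then give
$$\tau=\mathbf u^T(\rho\mathbf x_o-\mathbf x)+ab+o(\sqrt Q)=o(\sqrt Q).$$
But the other rows and Lemma 1(c) give $\tau\ge(\kappa-o(1))\sqrt Q$, a contradiction.

Hence $b$ stays away from zero. Applying (5) with $\xi=0$, a small $B$, and a large $Q$ shows that $\limsup a<1$. Since $\|\mathbf r\|^2=a(\iota+Q)$ and $R\ge\sqrt Q-1$, both $Q$ and $\tau$ are bounded. Write the limits of $a$ and $\tau$ as $1-\rho w$ and $\rho\theta$, with $w>0$ and $\theta\ge0$.

As $\mathbf x=\mathbf x(a,\tau)$, Lemma 2 gives $\xi\to(X-\theta)/w$. In the limit, the relation $a=f(\mathbf x)$ reads
$$0=R^2-(1-\rho w)Q=\rho(w-1+\theta^2)/w .$$
So $w=1-\theta^2$, and the limit is $\xi_\theta$. Now (6), positivity of $\mathbf x$, and (8) imply
$$\rho\theta\ge R_\theta/\sqrt\alpha>0,\qquad\rho(x_*-\theta)\ge R_\theta\sqrt{\beta/\alpha}.\tag{11}$$
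Finally, compare $\mathbf x$ with the vectors in (5), letting $B\uparrow B_\theta$. Since $a_\theta>0$, this gives $D_\theta\ge\kappa(B_\theta-\|\xi\|_1)$ for all pairs in the definition of $\Gamma$, with $Q=0$ following by continuity. Thus $(1-\beta)\Gamma(\theta)\le\alpha$.

If $\theta<x_*$, this and (11) prove $\alpha\ge\alpha_{\rm con}$. If $\theta=x_*$, then (11) forces $\beta=0$, and the conclusion follows from Lemma 3 with $\theta_i\uparrow x_*$.

For the Lasso, the conditions (6) with $a=0$ are necessary and sufficient, and strict inequalities on $S^c$ imply uniqueness. A sign-correct solution equals $\mathbf x(0,\tau)$, and $\mathbf u^T\mathbf x(0,\tau)>0$ forces $\tau$ to be bounded. With $\tau=\rho\theta$, it holds that $\|\mathbf d(0,\tau)\|^2\to\rho(\nu+\rho\theta^2)$. Substitution into (8) yields $\alpha_{\rm Lasso}$. ∎

**Remark 1:** *(Origin of the gain and of the loss)* By (6), S-TLS behaves as a Lasso with a self-tuned negative ridge term $a_\theta=\nu+\rho\theta^2$. The part $\nu$ is the perturbation correction of [7], while $\rho\theta^2$ is present even without perturbations. Accordingly, the first term of $\alpha_{\rm con}$ is the Lasso expression multiplied by $Q_\theta/\rho$. The factor $Q_\theta$, which is below one for small $\theta$, is the reward for undoing shrinkage. The factor $1/\rho$ is the price of undoing the attenuation in (3).

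### B. Comparison with the Lasso

**Proposition 2:** *(Weak versus strong perturbations). For every profile and every $\beta$, it holds that $\alpha_{\rm con}<1\le\alpha_{\rm Lasso}$ when $\rho$ is sufficiently close to one. For every $\rho$,*
$$\alpha_{\rm con}\ge\frac{\alpha_{\rm Lasso}}{\rho(1+x_*)^2}.$$
*In particular, S-TLS is inferior whenever $\mathrm{SNR}<1/3$, and $\alpha_{\rm con}/\alpha_{\rm Lasso}\to\infty$ as $\mathrm{SNR}\to0$.*

*Proof:* The displayed bound follows from (10), since $\gamma\le1$ gives $Q_\theta\ge(1+\theta)^{-2}$. Also $a_\theta M_\theta\ge\rho$, so $\alpha_{\rm Lasso}\ge1$.

By Lemma 3, it remains to find $\theta$ for which both terms of the maximum in (10) are below one at $\rho=1$. For small $\theta$, the first term equals $Q_\theta$, and $\sqrt{Q_\theta}=1-\gamma\theta+O(\theta^2)<1$.

To bound $\Gamma$, one may take $\xi\ge0$, since replacing $\xi$ by $|\xi|$ cannot increase $D_\theta$. Let $e:=B_\theta-\int\xi\in(0,B_\theta]$ and $z:=(\Delta_\theta^2-e^2)^{1/2}$. The point $(\xi,(Q-\|\xi\|^2)^{1/2})$ of $L^2\times\mathbb R$ has norm $\sqrt Q$. Its distances to $(X,0)$, $(\xi_\theta,0)$, and $(\xi_\theta-e,0)$ are $R$, $\Delta_\theta$, and $z$. Hence
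$$R\le\theta\sqrt{Q_\theta}+\Delta_\theta,\qquad\sqrt Q\le\|\xi_\theta-e\|+z\le\sqrt{Q_\theta}+z .$$
Using (9) and $e\Delta_\theta\le e^2+z^2/2$, and then minimizing over $z$,
$$\begin{aligned}(D_\theta-e)(R+\theta\sqrt Q)&\ge2\theta e(1-\sqrt{Q_\theta})-\theta^2e^2+(\tfrac12-\theta^2)z^2-\theta ez\\&\ge2\theta e(1-\sqrt{Q_\theta})-\theta^2e^2\Big(1+\frac1{2-4\theta^2}\Big).\end{aligned}$$
Since $e\le\gamma+O(\theta)$, the last expression is at least $\theta^2e(\gamma/2-O(\theta))$. For a fixed small $\theta$, the ratio $e/D_\theta$ is thus at most $1-c$ when $Q$ is bounded. It tends to zero uniformly as $Q\to\infty$, so $\Gamma(\theta)<1$. ∎

For the flat profile, the crossover can be located exactly. Let
$$R_0(t):=\sqrt{t^2+\rho(1-2t)}=\sqrt{(t-\rho)^2+\rho\nu},$$
which is convex in $t$. Differentiating in $Q$ shows that, for $t\ge0$ and $0\le s<1$,
$$\min_{Q\ge t^2}\Big\{\sqrt{Q+\rho(1-2t)}-s\sqrt Q\Big\}=\begin{cases}R_0(t)-st,& sR_0(t)\le t,\\ \sqrt{\rho(1-2t)(1-s^2)},& sR_0(t)>t.\end{cases}\tag{12}$$
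The second case is the one in which a spike helps. It occurs on an interval $0\le t<t_0$, with $t_0<1/2$.

**Proposition 3:** *(Golden-ratio crossover). For the flat profile,*
$$\alpha_{\rm con}=\inf_{0<\theta<1}\frac{1}{\rho^2(1+\theta)^2}\max\Big\{\frac{1-\beta}{1-\theta^2},\ (\nu+\rho\theta^2)M_\theta\Big\}.\tag{13}$$
*If moreover $\beta=0$, then $\alpha_{\rm Lasso}=1/\rho$ and*
$$\alpha_{\rm con}=\frac1{\rho^2(1+\theta_\star)^3(1-\theta_\star)},\qquad\theta_\star:=\max\Big\{\frac12,\ \Big(\frac{\sqrt\nu}{1+\sqrt\nu}\Big)^{1/2}\Big\}.\tag{14}$$
*In this case $\alpha_{\rm con}=16/(27\rho^2)$ for $\mathrm{SNR}\ge8$, and*
$$\alpha_{\rm con}<\alpha_{\rm Lasso}\iff\mathrm{SNR}>\frac{1+\sqrt5}2 .$$

*Proof:* Here $B_\theta=1/(1+\theta)>1/2$ and $Q_\theta=B_\theta^2$. The smallest value $D(t)$ of $D_\theta$ subject to $\|\xi\|_1=t$ is given by (12) with $s=\sqrt{a_\theta}$. It is continuous, concave on $[0,t_0]$, and convex on $[t_0,B_\theta]$, with
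$$D(0)=\rho\sqrt w,\qquad D(B_\theta)=0,\qquad D'(B_\theta)=-\rho\theta/R_\theta .$$
A line $p(B_\theta-t)$ lies below $D$ on $[0,B_\theta]$ if and only if $pB_\theta\le D(0)$ and $p\le-D'(B_\theta)$. Necessity is clear. For sufficiency, the second condition handles the convex piece, after which the concave piece exceeds the line at both its endpoints. Therefore
$$\Gamma(\theta)=\max\{B_\theta^2/(\rho^2w),\ R_\theta^2/(\rho\theta)^2\},$$
and (13) follows.

For $\beta=0$, formula (10) gives $\alpha_{\rm Lasso}=1/\rho$. Further, $\rho^2\alpha_{\rm con}=\inf_\theta\max\{g_1,g_2\}$, where
$$g_1(\theta):=\frac1{(1+\theta)^3(1-\theta)},\qquad g_2(\theta):=\frac{\rho+\nu/\theta^2}{(1+\theta)^2}.$$
The function $g_2$ is decreasing, while $g_1$ decreases to $g_1(1/2)=16/27$ and then increases. Also, $g_1\ge g_2$ if and only if $\theta^4\ge\nu(1-\theta^2)^2$. This proves (14), with $\theta_\star=1/2$ exactly when $\nu\le1/9$.

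The ratio $\alpha_{\rm con}/\alpha_{\rm Lasso}=g_1(\theta_\star)/\rho$ is strictly increasing in $\nu$, and equals $2/3$ at $\nu=1/9$. For larger $\nu$, one has $\rho=(1-2\theta_\star^2)/(1-\theta_\star^2)^2$, so the ratio is
$$\frac{1-\theta_\star}{(1+\theta_\star)(1-2\theta_\star^2)}.$$
It equals one if and only if $\theta_\star^2+\theta_\star=1$. At that point $\nu=\theta_\star^2$ and $\rho=\theta_\star$, so that $\mathrm{SNR}=1/\theta_\star=(1+\sqrt5)/2$. ∎

**Remark 2:** *(Unperturbed data)* The achievability proof does not use $\nu>0$. Hence, for a flat profile with $\beta=0$ and no perturbations at all, (2) with $\mu=\frac23\|\mathbf x_o\|_1$ is sign-correct once $m>(32/27+\varepsilon)k\log n$. The Lasso still requires about $2k\log n$ measurements [2], [3].

## V. PENALIZED S-TLS AND ALTERNATING DESCENT

The profile is flat throughout this section.

### A. Threshold of the Penalized Form

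As observed in [1], every solution of (1) solves (2) for some $\mu$. The converse fails at the budgets that are best for support recovery. Define
$$\alpha_{\rm pen}:=\max\Big\{\Big(\frac{27}{32}\Big)^2\frac{1-\beta}{\rho^3},\ \frac{9(9-8\rho)}{16\rho^2}\Big\}.\tag{15}$$

**Proposition 4:** *(Penalized S-TLS). If $\mathrm{SNR}\ge3$, the threshold of (1) is $\alpha_{\rm pen}$. Failure for $\alpha<\alpha_{\rm pen}$ holds at every SNR. For $\beta=0$, one has $\alpha_{\rm pen}>\alpha_{\rm con}$, and (1) outperforms the Lasso if and only if $\mathrm{SNR}>81/7$.*

*Proof:* Consider a subsequence of sign-correct global minimizers of (1). They also solve (2), so the converse part of Proposition 1 provides a limit $\xi_\theta$ that satisfies (11). Since $\tau=\Lambda(\iota+Q)/2$,
$$\Lambda\to\Lambda_\theta:=2\rho\theta(1+\theta)^2,\qquad F\to c_\theta:=a_\theta+\Lambda_\theta B_\theta=1-\rho(1+\theta)(1-3\theta).$$
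A single spike of fixed height $z$ has cost tending to $1+\rho/z^2$. Hence $c_\theta\le1$, that is, $\theta\le1/3$. By Lemma 1(c), some exact solution of $\mathbf A\mathbf z=\mathbf y$ has cost at most $\Lambda\sqrt\rho/\kappa+o(1)$. Hence $\sqrt\rho/\kappa\ge c_\theta/\Lambda_\theta$.

The derivative of $c_\theta/\Lambda_\theta$ is $-a_\theta\Lambda_\theta'/\Lambda_\theta^2<0$, and its value at $\theta=1/3$ is $27/(32\rho)$. So $\alpha$ is at least the first term of (15). By (11), it is also at least $g_2(1/3)/\rho^2$, which is the second term.

Now let $\rho\ge3/4$ and $\alpha>\alpha_{\rm pen}$. Set $\Lambda=\Lambda_\theta$, $L:=\Lambda/\kappa$, and $q(t):=2R_0(t)/t^2$. At $\theta=1/3$, where $B_\theta=3/4$, the hypothesis gives
$$L\sqrt\rho>c_\theta,\qquad\alpha>R_\theta^2M_\theta/\rho^2,\qquad L>q(3/4).\tag{16}$$
The last inequality follows from the second, because $\kappa\le\alpha^{-1/2}$. Fix $\theta$ slightly below $1/3$, so that (16) persists and $c_\theta<1$.

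It will be shown that *every sequence with $F\le c_\theta+o(1)$ has $\Delta_\theta\to0$, $\ell\to0$, and $f\to a_\theta$.* Since $F(B_\theta\mathbf u)\to c_\theta$, Lemma 4 then proves achievability.

Along such a sequence, $s:=\sqrt f$ stays below $1-c$, while $t:=\|\xi\|_1$ and $\ell$ are bounded. By (4), $Q$ is bounded too. Any limit point of $(s,t,\ell,Q)$ satisfies
$$s^2+\Lambda(t+\ell)\le c_\theta,\qquad\kappa\ell\ge\sqrt{Q+\rho(1-2t)}-s\sqrt Q,\qquad Q\ge t^2 .$$
Apply (12). In its second case, $s^2+L\sqrt{\rho(1-2t)(1-s^2)}$ is concave in $s^2$, is below one at the given $s$, and equals one at $s=1$. It therefore does not increase when $s$ is lowered to $t/R_0(t)$. In both cases,
$$c_\theta\ge h(t):=\Lambda t+\min_{s\ge0}\big\{s^2+L[R_0(t)-st]_+\big\}.$$

The function $q^2/4=\nu/t^2+\rho(1-1/t)^2/t^2$ decreases on $(0,1]$, and for $t\ge1$ it is at most $\nu+\rho/16<q(3/4)^2/4$. By (16), the set where $L\le q(t)$ is thus an interval ending at some $t_1<3/4$. Minimizing over $s$ gives the continuously differentiable function
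$$h(t)=\begin{cases}\Lambda t+LR_0(t)-L^2t^2/4,&t\le t_1,\\ \Lambda t+\nu+\rho(1-1/t)^2,&t\ge t_1.\end{cases}$$

On the second piece, $h'(t)=\Lambda-2\rho(1-t)/t^3$ is negative for $t<B_\theta$ and positive for $t>B_\theta$. Moreover, $B_\theta>3/4$ and $h(B_\theta)=c_\theta$.

On the first piece, $h''=L\rho\nu/R_0^3-L^2/2$ is increasing, because $t_1<\rho$. So $h'$ is convex there, and $h'(t_1)<0$. The minimum of $h$ on $[0,t_1]$ is consequently attained at an endpoint. Both $h(0)=L\sqrt\rho$ and $h(t_1)$ exceed $c_\theta$.

It follows that $t=B_\theta$, so the first case of (12) applies, and
$$s^2+L[R_\theta-sB_\theta]_+\le s^2+\Lambda\ell\le a_\theta .$$
Since $L>q(B_\theta)$, the left side has minimum $a_\theta$, attained only at $s^2=a_\theta$. Hence $f\to a_\theta$ and $\ell\to0$. Now (4) gives $D_\theta\le o(1)$, and (9) gives $\Delta_\theta\to0$.

Finally, let $\beta=0$. Then $\rho^2\alpha_{\rm con}$ is either $16/27<(27/32)^2$ or $g_2(\theta_\star)<g_2(1/3)$, so $\alpha_{\rm con}<\alpha_{\rm pen}$. The inequality $\alpha_{\rm pen}<1/\rho$ holds if and only if $\rho>81/88$, that is, $\mathrm{SNR}>81/7$. ∎

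### B. Alternating Descent

The solver in [1, Eqs. (17)–(19)] starts from $\mathbf E(0)=\mathbf 0$ and iterates
$$\mathbf x(i)\in\arg\min_{\mathbf x}J(\mathbf x,\mathbf E(i)),\qquad\mathbf E(i+1)=\arg\min_{\mathbf E}J(\mathbf x(i),\mathbf E).$$
The cost is non-increasing, and every limit point is stationary [1, Prop. 3]. The proof above shows that penalties yielding sign-correct global minimizers have their limit points in $(0,32/27)$, so part (a) below covers all of them.

**Proposition 5:** *(Alternating descent).*

*(a) Let $\alpha<(1-\beta)/\rho$, and let $\Lambda$ converge to a number in $(0,2)$. Then, w.h.p. and uniformly in $i$, no iterate is sign-correct, $\|\mathbf x(i)\|=o(\|\mathbf x_o\|)$, and $F(\mathbf x(i))=\Lambda\sqrt\rho/\kappa+o(1)$.*

*(b) Let $\mathrm{SNR}\ge3$ and $\alpha>\max\{\alpha_{\rm pen},(1-\beta)/\rho\}$, and choose $\Lambda$ as in the proof of Proposition 4. Minimize $\|\mathbf y-\mathbf A\mathbf x\|$ subject to $b(\mathbf x)\le t_2$, for a sufficiently small constant $t_2>0$, and rescale the solution so as to minimize $F$. With this vector as $\mathbf x(0)$, w.h.p. every limit point of the iteration is sign-correct.*

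*Proof:* For (a), let $L:=\Lambda/\kappa$. The hypothesis means that $\kappa>\sqrt\rho$, so $L\sqrt\rho<\Lambda<2$. Let $\mathbf z$ be the solution of $\mathbf A\mathbf z=\mathbf y$ from Lemma 1(c). Then $J(\mathbf z,\mathbf 0)\le L\sqrt\rho+o(1)$, and (4) applied to $\mathbf z$ gives $\|\mathbf z\|\to0$.

The function $J(\cdot,\mathbf E)$ is convex and dominates $F$, while $J(\mathbf x(i),\mathbf E(i+1))=F(\mathbf x(i))$. By induction, the entire polygonal path through $\mathbf z,\mathbf x(0),\mathbf x(1),\dots$ satisfies $F\le J(\mathbf z,\mathbf 0)$.

At a point of this path with $Q\le\varepsilon^2$, let $s=\sqrt f$ and $t=\|\xi\|_1\le\sqrt Q$. By (4) and $s^2-Ls\sqrt Q\ge-L^2Q/4$,
$$\begin{aligned}F&\ge\Lambda t+L\sqrt{Q+\rho(1-2t)}-L^2Q/4-o(1)\\&=L\sqrt\rho+(\Lambda-L\sqrt\rho)t+L\Big(\frac1{2\sqrt\rho}-\frac L4\Big)Q-O(t^2+Q^{3/2})-o(1).\end{aligned}$$
The coefficients of $t$ and $Q$ are positive. For a small fixed $\varepsilon$, it follows that $F\ge L\sqrt\rho+cQ-o(1)$. The path therefore cannot reach the sphere $Q=\varepsilon^2$, and along it $Q=o(1)$ and $F=L\sqrt\rho+o(1)$. Finally, (4) gives $\ell\ge\sqrt\rho/\kappa-o(1)$, so every iterate has nonzero entries outside $S$.

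For (b), one has $\kappa<\sqrt\rho=-R_0'(0)$. Choose $t_2$ such that $\kappa':=-R_0'(t_2)>\kappa$. The constrained least-squares solution $\mathbf x$ has residual norm at most $R_0(t_2)+o(1)$, since $t_2\mathbf u$ is feasible. With $t':=\int\xi\le t_2-\ell$,
$$R^2=R_0(t')^2+Q-t'^2,\qquad R_0(t')\ge R_0(t_2)+\kappa'(t_2-t').$$
Thus (4) forces $t'\to t_2$, $\ell\to0$, and $Q\to t_2^2$. In particular, $\|\mathbf x_S-t_2\mathbf u\|\to0$.

Let $\mathbf r_0:=\mathbf y-t_2\mathbf A_S\mathbf u$ and $\mathbf g:=\mathbf A_{S^c}\mathbf x_{S^c}$. Then $\|\mathbf r_0-\mathbf g\|\le\|\mathbf r_0\|+o(1)$, and $\mathbf r_0^T\mathbf g=O(\ell)$ by (7). Hence $\|\mathbf g\|\to0$, and $F(B_\theta\mathbf x/t_2)\to c_\theta$. Every limit point of the iteration is therefore stationary with $F\le c_\theta+o(1)$. The italicized claim in the proof of Proposition 4, together with Lemma 4, completes the argument. ∎

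For $\beta=0$, part (a) applies throughout the range $\alpha_{\rm pen}<\alpha<\alpha_{\rm Lasso}$. With the penalty of Proposition 4, the global minimizer is then sign-correct, while by (16) all iterates miss the optimal cost by a constant. For $\beta>0$, the requirement in (b) tends to $\max\{1-\beta,\,9/16\}<1$ as $\mathrm{SNR}\to\infty$. The inexpensive solver then outperforms the Lasso.

**Remark 3:** *(Computational barrier)* The trap in (a) agrees with the evidence that sparse regression is computationally hard below the Lasso threshold when $\beta$ is small. That evidence comes from the overlap gap property [4] and from low-degree lower bounds for detection [5]. It suggests that no efficient algorithm solves S-TLS globally in this range, but no such claim is proved here.

## VI. NUMERICAL VALUES

The table evaluates (14) and (15) for the flat profile with $\beta=0$. Entries are thresholds in units of $2k\log n$, and are not simulation results. The first row is the SNR used in Test Case 1 of [1].

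| SNR | Lasso | Constrained S-TLS | Penalized S-TLS |
|---|---|---|---|
| 400 (26 dB) | 1.003 | 0.596 | 0.717 |
| 81/7 (10.6 dB) | 1.086 | 0.699 | 1.086 |
| 8 (9.0 dB) | 1.125 | 0.750 | 1.345 |
| 3 (4.8 dB) | 1.333 | 1.072 | 3.000 |
| $(1+\sqrt5)/2$ (2.1 dB) | 1.618 | 1.618 | ≥ 5.97 |
| 1 (0 dB) | 2.000 | 2.528 | ≥ 11.25 |

Between 2.1 dB and 10.6 dB, the two forms of S-TLS lie on opposite sides of the Lasso. The error terms in Section III decay only logarithmically, so these limits need not be accurate for small problems.

## VII. CONCLUDING REMARKS

The signed-support threshold of constrained S-TLS was determined for Gaussian EIV models at every SNR, every sparsity exponent below one, and every amplitude profile of bounded dynamic range. S-TLS improves on the Lasso under weak perturbations, and falls behind it under strong ones. For flat profiles, the constrained form, the penalized form, and the standard alternating descent solver were shown to behave differently, although they stem from one criterion.

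Open problems include the exact penalized threshold for $\mathrm{SNR}<3$ and for non-flat profiles, and whether the initialization $\mathbf E(0)=\mathbf 0$ suffices in Proposition 5(b). Correlated designs and the weighted and structured criteria of [1] also deserve study, since there the perturbations can bias the support selected by the Lasso [8].
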